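# Blind Sampling of Signals with Infinitely Many Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stable point-wise sampling of signals whose spectrum consists of infinitely many bands, of widths $B_1,B_2,\dots$, at unknown locations. With finitely many bands, the minimal rate is twice the Landau rate. With arbitrary spectra of a given measure, it is the Nyquist rate. We show that the passage from one to the other is governed by the sums $\sum_k B_k\log^\gamma(1/B_k)$. If the sum converges for some $\gamma>5$, every rate above twice the Landau rate suffices. If it diverges for some $\gamma<\log_2(e/2)$, the Nyquist rate is necessary, however small the total width. The proof also gives multi-coset patterns, at any fixed rate above the minimal one, whose worst-case condition number is quasi-polynomial in the number of bands.

## I. Introduction

Landau's theorem [1] says that stable sampling requires an average rate of at least the measure of the spectrum. Feng and Bresler [2] proposed to sample multi-band signals without knowing where the bands are. Mishali and Eldar [3] proved that this doubles Landau's bound, up to the Nyquist rate. They stated the bound for all spectra of a given measure, and matched it by multi-coset sampling for signals with $N$ bands of bounded width.

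These two classes behave differently. Olevskii and Ulanovskii [4], and Matei and Meyer [5], constructed sets that sample every compact spectrum of measure below their density, with constants that depend on the spectrum. It is also shown in [4] that this cannot extend to all measurable spectra. The obstruction concerns stability only: Bertolini, Florit-Simon, Liehr and Taylor [6] proved that certain simple quasicrystals are uniqueness sets for every measurable spectrum of measure below their density.

We ask how much of the finiteness in the multi-band model is needed. Suppose that there are infinitely many bands, with summable widths and unknown locations, so that the spectrum may be dense in the Nyquist range. Is twice the Landau rate still the minimal rate?

We prove that it is when the widths decay like $k^{-1-\epsilon}$, and even like $1/(k\log^a k)$ with $a>6$. For $1<a<\log_2e=1.44\ldots$, no rate below Nyquist is stable. The transition thus occurs on a logarithmic scale, although we do not determine its exact exponent. We know of no earlier sub-Nyquist set that is stable for any infinite sequence of widths.

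The closest quantitative results concern random rows of a finite Fourier matrix [7]–[10]. They give good conditioning when the spectrum occupies a fraction $1/\operatorname{polylog}L$ of the $L$ frequencies. Bunched patterns work at the Landau rate, but are exponentially ill-conditioned [11]. We need two statements beyond these. Theorem 2 treats a fixed occupied fraction, at any rate above Landau's, with condition number $\exp(O(\log^2L))$. Theorem 3 gives one set of integers that samples thin spectra at all scales with a single constant.

Several tools are borrowed. The cube argument behind Lemma 1 adapts Bourgain's argument for the Walsh system, reproduced in [8]. Exposing random points one at a time to force a rank bound follows work on Reed–Solomon codes [12]. Maurey's empirical method is used as in [9], and slicing into level sets as in [10]. Using the local lemma to exclude all simply described patterns goes back to [13], [14].

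Section II formulates the problem. Section III states the main theorem and proves its negative part. Sections IV and V develop the two sampling results, and Section VI combines them.

## II. Preliminaries and Problem Formulation

### A. Notation

The Nyquist rate is normalized to one, and $\mathcal F=[0,1]$. We write $\mathrm e(t)=\exp(2\pi jt)$ and denote Lebesgue measure by $\lambda$. The Fourier transform of $x$ is $X$. The space $\mathcal B_{\mathcal T}$ consists of the finite-energy signals with $X=0$ almost everywhere outside $\mathcal T$. The spectrum of a sequence lies on $\mathbb R/\mathbb Z$.

The samples of $x$ on a set $R$ are denoted by $x_R$, and
$$D^-(R)=\lim_{r\to\infty}\inf_y\frac{|R\cap[y,y+r]|}{r}.$$
Replacing the infimum by a supremum defines $D^+(R)$. The constant $C$ may change from line to line.

We use three standard results.

- **Landau [1].** If $\mathcal T$ is a finite union of bounded intervals and $\|x_R\|\asymp\|x\|$ on $\mathcal B_{\mathcal T}$, then $D^-(R)\ge\lambda(\mathcal T)$.
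- **Plancherel–Pólya [15].** If $R$ has boundedly many points in each unit interval, then $\|x_R\|\le C_R\|x\|$ on $\mathcal B_{\mathcal F}$.
- **Local lemma [16].** Consider finitely many events determined by independent variables. Suppose there are $z_A\in(0,1)$ with $\Pr(A)\le z_A\prod(1-z_{A'})$, where the product is over the other events sharing a variable with $A$. Then with positive probability no event occurs.

### B. Signals with infinitely many bands

Let $\mathbf B=(B_k)$ satisfy $1\ge B_1\ge B_2\ge\dots>0$ and $\Omega=\sum_kB_k<\infty$. The class $\mathcal M(\mathbf B)$ consists of all $x\in\mathcal B_{\mathcal F}$ whose spectrum can be covered, up to a null set, by intervals of lengths $B_1,B_2,\dots$. Define
$$H_\gamma(\mathbf B)=\sum_kB_k\log^\gamma(e/B_k).$$
Finiteness of $H_1$ is the classical Beurling–Carleson condition.

### C. Problem formulation

As in [3], $R$ is a *blind sampling set* if there are $0<\alpha\le\beta<\infty$ such that
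$$\alpha\|x-y\|^2\le\|x_R-y_R\|^2\le\beta\|x-y\|^2,\qquad x,y\in\mathcal M(\mathbf B).\tag{1}$$
We wish to find the infimum $\rho^*(\mathbf B)$ of $D^-(R)$ over these sets. The usual constructions do not help, no matter how fast the widths decay.

**Proposition 1.** *No periodic set of density below one satisfies (1). Neither does a quasicrystal $\{n\in\mathbb Z:n\xi\bmod1\in I\}$, where $\xi$ is irrational and $I$ is an arc of length below one.*

*Proof.* Suppose that $R$ has period $P$ and $p<P$ points per period. Some nonzero combination of $\mathrm e(kt/P)$, $0\le k\le p$, vanishes on $R$. Its product with a sufficiently narrow-band signal lies in $\mathcal M(\mathbf B)$.

For the quasicrystal, choose a trigonometric polynomial $g$ of unit $L^2$ norm with $|g|\le\epsilon$ on $I$. If the sequence $v$ is sufficiently narrow-band, then $g(n\xi)v[n]$ are the Nyquist samples of some $x\in\mathcal M(\mathbf B)$ with $\|x\|=\|v\|$ and $\|x_R\|\le\epsilon\|v\|$. ∎

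## III. Minimal Sampling Rate

### A. The two regimes

Set $\gamma_0=\log_2(e/2)=0.442\ldots$

**Theorem 1 (Minimal rate).**

*(a) If $H_\gamma(\mathbf B)<\infty$ for some $\gamma>5$, then $\rho^*(\mathbf B)=\min\{2\Omega,1\}$.*

*(b) If $H_\gamma(\mathbf B)=\infty$ for some $0<\gamma<\gamma_0$, then $\rho^*(\mathbf B)=1$.*

Taking $R=\mathbb Z$ shows that $\rho^*\le1$. Since bands can be laid end to end, differences of signals in the class include all signals with spectrum in $[0,\min\{2\Omega,1\}]$. Landau's theorem then gives $\rho^*\ge\min\{2\Omega,1\}$, which is the argument of [3]. We prove (b) now and complete (a) in Section VI.

### B. Slowly decaying widths

A sub-Nyquist set nearly misses many translates of one pulse. The next lemma, proved in Appendix A, combines these translates into a signal with a small spectrum.

**Lemma 1.** *Let $E\subset\mathbb Z$ have $D^+(E)>0$, and let $\epsilon>0$ and $0<c<\gamma_0$. For every large $n$ there is a unit-norm sequence supported in $E$ with all but $\epsilon^2$ of its spectral energy in at most $n$ arcs, of total length at most $(\log n)^{-c}$.*

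*Proof of Theorem 1(b).* Suppose that (1) holds, and choose $h$ with $D^-(R)<1/h<1$. Applying the upper bound to translates of one signal shows that $R$ has boundedly many points per unit interval. Fix $\epsilon\in(0,1)$ with $(2C_R+1)\epsilon<\sqrt\alpha(1-\epsilon)$.

Since $h>1$, there is a Schwartz function $\psi\in\mathcal B_{\mathcal F}$ whose translates by $h\mathbb Z$ are orthonormal. Consider the matrix $\Psi=(\psi(r-hn))_{r\in R,\,n\in\mathbb Z}$, whose norm is at most $C_R$. Let $\Psi_K$ retain only its entries with $|r-hn|\le K$. Schur's test gives $\|\Psi-\Psi_K\|\le\epsilon$ for large $K$.

Split the columns into groups $iq\le n<(i+1)q$. If $q$ is large, there are arbitrarily long runs of groups in which a group meets, on average, at most $(1-\delta)q$ nonzero rows of $\Psi_K$, for some $\delta>0$. This follows from $hD^-(R)<1$. Hence the groups meeting fewer than $q$ rows have positive upper density. Each of them supports a unit null vector $\mathbf a_i\in\mathbb C^q$ of $\Psi_K$. By compactness of the sphere, one unit vector $\mathbf a$ is within $\epsilon$ of $\mathbf a_i$ for all $i$ in a set $E$ with $D^+(E)>0$.

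Define
$$\varphi(t)=\sum_{n=0}^{q-1}\mathbf a(n)\psi(t-hn),\qquad x^g(t)=\sum_i g[i]\varphi(t-hqi).$$
The map $g\mapsto x^g$ is an isometry. If $g$ is supported in $E$, replacing each copy of $\mathbf a$ by $\mathbf a_i$ shows that $\|x^g_R\|\le(C_R+1)\epsilon\|g\|$.

Fix $c\in(\gamma,\gamma_0)$. Take the sequence of Lemma 1 and remove its spectrum outside the arcs. The corresponding signal $x$ satisfies
$$\|x\|\ge1-\epsilon,\qquad\|x_R\|\le(2C_R+1)\epsilon,$$
so $x\notin\mathcal M(\mathbf B)$. Its spectrum lies in the set of $f\in\mathcal F$ for which $hqf$ falls in one of the arcs. This set consists of at most $Cn$ intervals, of total length at most $2(\log n)^{-c}$.

Now try to cover these intervals by laying bands of width at most $n^{-2}$ end to end. This wastes a length of at most $C/n$. Since the covering must fail,
$$\sum_{B_k\le n^{-2}}B_k\le3(\log n)^{-c}$$
for all large $n$. With $n_i=2^{2^i}$, the widths in $(n_{i+1}^{-2},n_i^{-2}]$ therefore contribute $O(2^{i(\gamma-c)})$ to $H_\gamma$. Thus $H_\gamma<\infty$, a contradiction. ∎

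## IV. Well-Conditioned Universal Patterns

### A. Multi-coset sampling with real offsets

In this section, a *polynomial* is a linear combination of $\mathrm e(kt/L)$, $0\le k<L$. It is *sparse* if it has at most $\sigma L$ nonzero coefficients.

**Theorem 2.** *Let $0<\sigma<\rho\le1$. There is $C=C(\sigma,\rho)$ such that, for every large $L$ and $p=\lfloor\rho L\rfloor$, there are offsets $c_1,\dots,c_p\in[0,L)$ with*
$$\max_i|g(c_i)|\ge e^{-C\log^2L}\|g\|_\infty$$
*for every sparse polynomial $g$.*

To apply this to signals, set $R_0=\{c_i\}+L\mathbb Z$ and $g_f(t)=\sum_kX(f+k/L)\mathrm e(kt/L)$. Parseval's identity gives
$$\|x_{R_0}\|^2=\frac1L\int_0^{1/L}\sum_i|g_f(c_i)|^2\,df.$$
Hence $\|x_{R_0}\|\le\sqrt L\|x\|$ on $\mathcal B_{\mathcal F}$. If $X$ occupies at most $\sigma L$ of the *slices* $[k/L,(k+1)/L)$, then also
$$\|x_{R_0}\|\ge e^{-C_0\log^2L}\|x\|,\qquad C_0=C_0(\sigma,\rho).\tag{2}$$

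**Corollary 1.** *Let $0<2\Omega<\rho\le1$ and $N\ge2$. Signals with $N$ bands of total width at most $\Omega$ have a periodic blind sampling set of density at most $\rho$ with $\beta/\alpha\le\exp(C\log^2N)$, where $C=C(\Omega,\rho)$.*

*Proof.* A difference of two such signals meets at most $2\Omega L+4N$ slices. Take $\sigma\in(2\Omega,\rho)$ and let $L$ be a large fixed multiple of $N$. ∎

### B. Three lemmas

Divide $[0,L)$ into $p$ equal *cells*. Group consecutive cells into *blocks* of between $\ell$ and $2\ell$ cells, where $\ell=\lceil\log L\rceil$. The blocks have length at least $\ell$ and at most $w=4\ell/\rho$. Let $g^*(t)$ be the supremum of $|g|$ on the block containing $t$. The following lemmas are proved in Appendix B.

**Lemma 2.** *For every polynomial $g$ and $s>0$,*
$$\int_0^L(g^*)^s\le e^{5\sqrt{sw}}\int_0^L|g|^s.$$

The second lemma replaces the exponentially many spectral supports by a family whose size is governed by the duration of the polynomial.

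**Lemma 3.** *Let $0<\eta<1$ and $\emptyset\ne U\subset\{0,\dots,L-1\}$. There is a family of at most $(L+1)2^{\lceil2/\eta^2\rceil|U|}$ spaces of polynomials, each of dimension at most $(\sigma+2\eta)|U|$, with the following property. If $g$ is sparse and $|g|\le\delta$ on $\{0,\dots,L-1\}\setminus U$, then $g$ is within $2L\delta/\sqrt\eta$ of one of these spaces in the supremum norm.*

**Lemma 4.** *Let $0<\epsilon<1$, $K>0$ and $n\le1/\epsilon$. Suppose that the entries of an $n\times n$ matrix have modulus at most $1$ everywhere, at least $\epsilon^2$ on the diagonal, and at most $\epsilon^K$ below it. Then its rank is at least $(1-3/K)n$.*

### C. Proof of Theorem 2

Choose the $c_i$ independently and uniformly, one in each cell. Fix $\eta\in(0,1/2)$ with
$$(1-\eta)(1-2\eta)\rho>(\sigma+2\eta)(1+2\eta).\tag{3}$$
Set $K=\lceil3/\eta\rceil$ and define $\kappa$ by $e^{(K+1)\kappa}=1+\eta/4$. A constant $q=q(\eta,\rho)\in(0,1)$ will be fixed in Step 3. Put
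$$s=c/\log L,\qquad\epsilon=e^{-\kappa/s},\qquad h_0=(2L)^{-1/s},$$
where the constant $c>0$ is so small that
$$\epsilon\le L^{-2},\qquad5\sqrt{sw}\le(1-e^{-\kappa})q\eta/4.$$
Since $h_0\epsilon^{K+1}\ge e^{-C\log^2L}$, it suffices to show that with positive probability no sparse $g$ satisfies
$$\|g\|_\infty=1,\qquad\max_i|g(c_i)|\le h_0\epsilon^{K+1}.\tag{4}$$

*Step 1: Choosing a level.* Suppose that $g$ satisfies (4). Within $[0,L)$, define
$$T_h=\{g^*>h\},\qquad T_h^+=\{g^*>h\epsilon^{K+1}\},\qquad Z=\{|g|<\epsilon g^*\}.$$
Let $\mu=\int(g^*)^s=\int_0^\infty\lambda(T_h)\,d(h^s)$, and note that $\mu\ge1$. By scaling,
$$\int_0^\infty\lambda(T_h^+\setminus T_h)\,d(h^s)=\eta\mu/4.$$
By Lemma 2,
$$\int_0^\infty\lambda(Z\cap T_h)\,d(h^s)=\int_Z(g^*)^s\le\frac{\int\big((g^*)^s-|g|^s\big)}{1-e^{-\kappa}}\le q\eta\mu/4.$$
Levels below $h_0$ contribute at most $1/2\le\mu/2$ to $\mu$. Consequently some $h\in[h_0,1)$ satisfies
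$$\lambda(T_h^+\setminus T_h)+q^{-1}\lambda(Z\cap T_h)\le\eta\lambda(T_h).\tag{5}$$

Let $m\ge\ell$ be the number of cells in $T_h$. Call one of these cells *good* if $Z$ occupies at most a fraction $q$ of it. By (5), at least $(1-\eta)m$ cells are good. Since $T_h^+$ is a union of blocks, (5) also shows that $U=T_h^+\cap\mathbb Z$ has at most $(1+2\eta)m/\rho$ points when $L$ is large.

*Step 2: Reduction to finitely many profiles.* Lemma 3 provides a space $V$ and $v\in V$ with
$$\dim V\le(\sigma+2\eta)(1+2\eta)m/\rho,\qquad\|g-v\|_\infty\le h\epsilon^K.\tag{6}$$
On a cell $i$ of $T_h$, let $a_i$ be the power of two in $[2g^*,4g^*)$. For large $L$, every good cell satisfies:

1. $|v|\le a_i$ throughout the cell;
2. $|v|\ge\epsilon^2a_i$ outside a fraction $q$ of the cell;
3. $|v(c_i)|<\epsilon^Ka_i$.

The *profile* of $g$ consists of $T_h$, $T_h^+$, the set of good cells, the numbers $a_i$, and $V$. We count the possible profiles with a given $m$.

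The set $T_h^+$ has at most $2m/\ell$ blocks. Each has at most $L$ possible positions. Each either lies outside $T_h$ or carries one of $O(\log^2L)$ values of $a_i$. For large $L$ this gives at most $L^{6m/\ell}\le e^{6m}$ possibilities. There are at most $2^m$ choices of good cells, and Lemma 3 bounds the choices of $V$. Since $m\ge\log L$, the total is at most $e^{C_1m}$, where $C_1$ depends only on $\eta$ and $\rho$.

*Step 3: Excluding a profile.* Fix a profile, and fix a countable dense subset of the polynomials in $V$ that satisfy properties 1 and 2 on all good cells. Reveal the offsets in the good cells in order. Before revealing $c_i$, let $v_i$ be the first member of this subset that satisfies property 3 on all preceding good cells, if one exists.

Call step $i$ a *miss* if $v_i$ exists and $|v_i(c_i)|<\epsilon^2a_i$. Given the past, a miss has probability at most $q$. The probability of at least $\eta m$ misses is therefore at most $2^mq^{\eta m}$.

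Suppose that some $g$ satisfying (4) has this profile. Then every $v_i$ exists. If there were fewer than $\eta m$ misses, at least $(1-2\eta)m$ steps would remain. On these indices, the matrix $\big(v_i(c_{i'})/a_{i'}\big)$ satisfies Lemma 4, so its rank is at least $(1-\eta)(1-2\eta)m$. Its rank is also at most $\dim V$, contradicting (3) and (6).

Choose $q$ with $2q^\eta e^{C_1}\le1/3$. The probability that (4) has a sparse solution is then at most $\sum_{m\ge\ell}3^{-m}<1$. ∎

## V. Sampling Thin Spectra

The constant in (2) deteriorates as the resolution increases. The very narrow bands require an estimate that is independent of scale.

**Theorem 3.** *Let $\theta>3$ and let $M$ be a positive integer. There are $\epsilon_0>0$ and a set $\Gamma\subset\mathbb Z$, with one point in each interval $[iM,(i+1)M)$, such that*
$$\sum_{t\in\Gamma}|u[t]|^2\ge\frac{\|u\|^2}{100M}$$
*whenever the spectrum of $u\in\ell^2(\mathbb Z)$ is covered by arcs whose lengths satisfy $\sum_ib_i\log^\theta(e/b_i)\le\epsilon_0$.*

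We define distributions on finite sets and choose $\Gamma$ to contain a fair share of every sufficiently likely set. We then show that the level sets of $u$ are approximated by disjoint unions of such sets. Constants in this section may depend on $\theta$ and $M$.

### A. Windows and atoms

Fix an integer $d\ge2$ with $d^{\theta-3}\ge25$. Set
$$n_k=2^{d^k},\qquad\eta_k=5^{-k},\qquad q_k=\frac{2^{-k}\eta_{k+1}^2}{400M}.$$
A *window of scale* $k\ge1$ is a set $J=[in_k,(i+1)n_k)\cap\mathbb Z$. Any two windows are nested or disjoint. Put
$$\phi_J[t]=\operatorname{sinc}(t/n_k-i-1/2),\qquad\operatorname{sinc}y=\frac{\sin\pi y}{\pi y}.$$
Then $\phi_J\ge1/2$ on $J$, the spectrum of $\phi_J$ is an arc of length $1/n_k$, and $\sum_J\phi_J^2=1$ at each scale.

Let $\mathcal K_J$ consist of the restrictions to $J$ of $v/\phi_J$, where the Fourier transform of $v$ has $L^1$ norm at most one. The following form of Maurey's lemma is proved in Appendix C.

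**Lemma 5.** *Let $n=|J|$ and let $r\ge2$ be an integer. There is a finite set $\mathcal N_{J,r}$ that approximates $r\mathcal K_J$ within $1$ in the supremum norm, with*
$$\log|\mathcal N_{J,r}|\le\begin{cases}Cr^2\log^2n,&r\le n,\\ Cn\log r,&r>n.\end{cases}$$

To draw a random *atom* on a window $J$ of scale $k$, choose $r\ge2$ with probability $1/(r(r-1))$. Then choose a uniform element of $\mathcal N_{J,r}$, multiply it by $\eta_k$, and extend it by zero.

Let $\tau_k$ set to zero all entries of modulus at most $3\eta_k$. The *process started at $J$* runs as follows.

1. Draw an atom on $J$ and apply $\tau_k$.
2. For $i=k-1,\dots,1$, visit each window of scale $i$ on which the current sequence is not identically zero. Independently, with probability $q_i$, add a random atom on it. After these visits, apply $\tau_i$.
3. Output the set on which the final sequence has modulus greater than $2$.

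Let $\pi_J(T)$ be the probability that the output is $T\subset J$.

### B. Choice of the sampling set

For $\pi_J(T)>0$, put $z_{J,T}=2^{-k}\pi_J(T)/(8M^2)$, where $k$ is the scale of $J$.

**Proposition 2.** *There is a set $\Gamma$, with one integer in each $[iM,(i+1)M)$, such that for all these pairs*
$$|\Gamma\cap T|\ge\frac{|T|}{4M}-\log\frac1{z_{J,T}}.\tag{7}$$

*Proof.* Choose the points independently and uniformly. Then $\mathbb E\,e^{-|\Gamma\cap T|}\le e^{-|T|/(2M)}$. By Markov's inequality, (7) fails with probability at most $z_{J,T}e^{-|T|/(4M)}$.

The weights of all pairs whose set contains a given integer sum to at most $1/(8M^2)$. The events sharing a variable with the event for $(J,T)$ thus have total weight at most $|T|/(8M)$. Their product $\prod(1-z)$ is at least $e^{-|T|/(4M)}$. The local lemma applies to every finite family of pairs, and compactness gives one $\Gamma$ for all pairs. ∎

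### C. Proof of Theorem 3

Take $\epsilon_0<1/2$. By approximation, we may assume that there are finitely many arcs. Split $u$ into orthogonal parts $u_k$, $k\ge1$, where $u_k$ has spectrum in the arcs with $1/n_k\le b_i<1/n_{k-1}$. These arcs have total length at most $C\epsilon_0\log^{-\theta}n_k$.

For a window $J$ of scale $k$, let $A_J$ be the $L^1$ norm of the Fourier transform of $u_k\phi_J$. Multiplication by $\phi_J$ at most doubles the length of each arc. The Cauchy–Schwarz inequality gives
$$\sum_{J\text{ of scale }k}A_J^2\le C\epsilon_0\|u_k\|^2\log^{-\theta}n_k.\tag{8}$$

*Step 1: Approximating a level set.* Fix $h>0$ and put $y_J=2A_J/(\eta_kh)$. Call $J$ *active* if $y_J>1$. Only finitely many windows are active. For each of them, use $r=\lceil y_J\rceil$ to choose an atom $a_J$ with $|u_k/h-a_J|\le\eta_k$ on $J$. On an inactive window the same inequality holds with $a_J=0$.

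Starting from $s_k=0$ for large $k$, define
$$s_k=\tau_k\Big(s_{k+1}+\sum_{J\text{ of scale }k}a_J\Big),\qquad u_{\ge k}=\sum_{i\ge k}u_i.$$
Downward induction gives $\|s_k-u_{\ge k}/h\|_\infty\le\eta_{k-1}$. Indeed, the error is at most $2\eta_k$ before truncation and $5\eta_k$ after it. The first of these bounds also shows that
$$s_k[t]\ne0\quad\Longrightarrow\quad|u_{\ge k}[t]|>\eta_kh.\tag{9}$$
Since $\eta_0=1$, the set $T=\{|s_1|>2\}$ satisfies
$$\{|u|>3h\}\subset T\subset\{|u|>h\}.\tag{10}$$

*Step 2: Splitting the set.* An active window of scale $k$ is a *root* if $s_{k+1}$ vanishes on it. Every $t\in T$ lies in a root: take the largest $k$ such that $s_k$ does not vanish identically on the window of scale $k$ containing $t$. Assigning each point to its smallest root partitions $T$ into sets $T_J$.

Run the process from a root $J$, making our choices at every window it visits: add $a_{J'}$ if $J'$ is active, and nothing otherwise. We claim that after scale $i$ its sequence equals $s_i$ at the points whose smallest root of scale at least $i$ is $J$, and is zero elsewhere.

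The claim holds initially. For the inductive step, consider a window $J'$ of scale $i$ whose points are still assigned to $J$. If $s_{i+1}$ does not vanish on $J'$, then $J'$ is not a root, and the process reproduces $s_i$ there. Otherwise the process stays zero on $J'$. In that case, either $J'$ is a new root or $s_i$ also vanishes on it. This proves the claim.

The output of this run is therefore $T_J$, and the probability of the run is a lower bound for $\pi_J(T_J)$. Each window is used in at most one run.

*Step 3: Summing the costs.* We estimate $\sum_{\text{roots}}\log(1/z_{J,T_J})$. By Lemma 5, an active window of scale $k$ contributes at most
$$F_k(y_J),\qquad F_k(y)=\begin{cases}Cy^2\log^2n_k,&1<y\le n_k,\\ Cn_k\log y,&y>n_k.\end{cases}$$
This includes the choice of $r$, as well as the term $\log(1/q_k)$ or $\log(2^k8M^2)$, both of which are $O(k)$. A visited inactive window contributes $-\log(1-q_k)\le2q_k$. Hence (7), (9) and (10) give
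$$|\Gamma\cap\{|u|>h\}|\ge\frac{|\{|u|>3h\}|}{4M}-\sum_{J\text{ active}}F_{k(J)}(y_J)-\sum_k2q_k\big|\{|u_{\ge k+1}|>\eta_{k+1}h\}\big|.$$

Integrate against $2h\,dh$. The left side becomes $\sum_\Gamma|u|^2$, and the first term on the right becomes $\|u\|^2/(36M)$. The last sum contributes at most $\|u\|^2/(200M)$. A window in the middle sum contributes
$$8A_J^2\eta_k^{-2}\int_1^\infty F_k(y)\frac{dy}{y^3}\le CA_J^2\,25^k\log^3n_k.$$
By (8) and the choice of $d$, these contributions total at most $C\epsilon_0\|u\|^2$. Taking $\epsilon_0$ small completes the proof. ∎

## VI. Blind Sampling Near Twice the Landau Rate

We now add occasional bursts of Nyquist samples to the pattern $R_0$. The bursts control the slices near which the spectrum is thin, and $R_0$ controls the rest. The design does not even require the individual widths.

**Theorem 4.** *Let $\gamma>5$, $H<\infty$, $0<\omega<1$ and $\delta>0$. There are a set $R$ with $D^+(R)\le\omega+\delta$ and constants $0<\alpha\le\beta<\infty$ such that*
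$$\alpha\|x\|^2\le\|x_R\|^2\le\beta\|x\|^2$$
*for every $x\in\mathcal B_{\mathcal F}$ whose spectrum is covered by intervals of lengths $b_k$ with*
$$\sum_kb_k\le\omega,\qquad\sum_kb_k\log^\gamma(e/b_k)\le H.$$

*Proof.* Choose $\omega<\sigma<\rho\le1$ and $M$ with $\rho+2/M\le\omega+\delta$. Fix $3<\theta<\gamma-2$, and take $\Gamma$ and $\epsilon_0$ from Theorem 3. For large $L$, take $R_0$ satisfying (2), and set
$$R_1=\mathbb Z\cap\bigcup_{n\in\Gamma}[(n-1)L,(n+1)L),\qquad R=R_0\cup R_1.$$
The density bound holds, and so does the upper sampling bound, with $\beta=L+1$. For the lower bound, identify $x$ with its Nyquist samples and read frequencies modulo one.

*Step 1: A filter.* Let $A=\lceil(C_0+1)\log^2L\rceil$ and $m=\lfloor L/A\rfloor$. Convolve $A$ moving averages of length $m$. The resulting filter is supported in $[0,L)$, and its response satisfies
$$|W(f)|=\left|\frac{\sin\pi mf}{m\sin\pi f}\right|^A\le1.$$
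For $|f|\le1/L$ we have $|W|\ge(1-\pi^2/(6A^2))^A\ge1/2$. For $2/m\le|f|\le1/2$ we have $|W|\le4^{-A}$.

*Step 2: Counting the heavy slices.* Let $\Delta_l$ be the arc of radius $2/m$ centered at $l/L$. Call slice $l$ *light* if all bands meeting $\Delta_l$ are narrower than $1/L$ and together satisfy $\sum Lb_k\log^\theta(e/b_k)\le\epsilon_0$. Otherwise call it *heavy*.

A band of width $b$ meets at most $Lb+9A$ of the arcs $\Delta_l$. The number of heavy slices is thus at most
$$\omega L+9A\,|\{k:b_k\ge1/L\}|+\frac{10AL}{\epsilon_0}\sum_{b_k<1/L}b_k\log^\theta(e/b_k).$$
At most $\sqrt L$ bands are wider than $L^{-1/2}$, and the others have total width $O(H\log^{-\gamma}L)$. Hence $|\{k:b_k\ge1/L\}|=O(L\log^{-\gamma}L)$. The last sum is at most $H\log^{\theta-\gamma}L$. Since $A=O(\log^2L)$, the count is at most $(\omega+o(1))L$, uniformly over the signals considered. Take $L$ so large that it is at most $\sigma L$.

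*Step 3: Estimating the light slices.* Fix a light slice $l$. Filter $x$ with response $W(f-l/L)$ to obtain $y$, and let $y'$ be the part of $y$ with spectrum in $\Delta_l$. Then $\|y-y'\|\le4^{-A}\|x\|$.

For each integer $0\le c<L$, the spectrum of the sequence $n\mapsto y'[nL+c]$ is covered by arcs of lengths $Lb_k$, one for each band meeting $\Delta_l$. These arcs satisfy the hypothesis of Theorem 3. Moreover, the values of $y$ on $L\Gamma+\{0,\dots,L-1\}$ depend only on $x_{R_1}$, so their norm is at most $\|x_R\|$. Summing the conclusion of Theorem 3 over $c$ gives
$$\|y'\|\le10\sqrt M\,\big(\|x_R\|+4^{-A}\|x\|\big).$$
The part of $x$ in slice $l$ has norm at most $2\|y'\|$. Consequently
$$\|x^{\rm light}\|\le20\sqrt{ML}\,\big(\|x_R\|+4^{-A}\|x\|\big).$$

*Step 4: Estimating the whole signal.* By Step 2, (2) applies to $x^{\rm heavy}=x-x^{\rm light}$. It gives
$$\|x^{\rm heavy}\|\le e^{C_0\log^2L}\big(\|x_R\|+\sqrt L\,\|x^{\rm light}\|\big).$$
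For large $L$, the last two estimates imply $\|x\|\le e^A(\|x_R\|+4^{-A}\|x\|)$. Since $(e/4)^A\le1/2$, we obtain $\|x\|\le2e^A\|x_R\|$. ∎

*Proof of Theorem 1(a).* Only the case $2\Omega<1$ remains. The spectrum of a difference of two signals in $\mathcal M(\mathbf B)$ is covered by using each width twice. Apply Theorem 4 with $\omega=2\Omega$ and $H=2H_\gamma(\mathbf B)$, and let $\delta\to0$. ∎

## VII. Conclusions

Twice the Landau rate remains the minimal blind rate for infinitely many bands under a logarithmic summability condition on their widths. Some condition of this kind is necessary, since summability alone can leave the Nyquist rate as the minimum.

The range $\gamma_0\le\gamma\le5$ remains open. Our sampling sets come from probabilistic existence arguments, and we do not give an efficient reconstruction algorithm.

## Appendix A: Proof of Lemma 1

Suppose that $D^+(E)\ge\delta$ and that $d$ is a positive integer. By Cauchy–Schwarz, two of the first $\lceil2/\delta\rceil$ translates of $E$ by multiples of $d$ have an intersection of upper density at least $\delta^2/2$. Thus $D^+(E\cap(E-md))\ge\delta^2/2$ for some integer $1\le m\le2/\delta$.

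Fix an integer $K\ge2$. Starting with $d_0=1$, iterate this observation with $d=Kd_i$, and put $d_{i+1}=md$. After $r$ steps, $E$ contains a translate of
$$\Big\{\sum_{i=1}^r\omega_id_i:\omega_i\in\{0,1\}\Big\}.$$
Here the ratios $d_{i+1}/d_i$ are integers of size at least $K$, and $\sum d_i\le\exp(C2^r)$. The normalized indicator of this cube has Fourier transform of modulus
$$|G(f)|=\prod_{i=1}^r|\sqrt2\cos\pi d_if|.$$

For $0<s<2$, let $m_s=\int_0^1|\sqrt2\cos\pi f|^s\,df$. Given $m'>m_s$, choose $K$ so that every average of this integrand over at least $K$ equally spaced points of the circle is at most $m'$. Translation by multiples of $1/d_2$ leaves all factors of $|G|$ except the first unchanged. Averaging over these translations, and repeating with the remaining factors, gives $\int|G|^s\le(m')^r$.

Define $\Theta$ by $\Theta^{2-s}(m')^r=\epsilon^2$. The energy on $\{|G|\le\Theta\}$ is at most $\epsilon^2$. The complement has measure at most
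$$\Theta^{-2}=C\,(m')^{2r/(2-s)}.$$
It consists of at most $\sum d_i$ arcs, because $|G|^2$ is a trigonometric polynomial of that degree.

As $s\uparrow2$,
$$\frac{2\log m_s}{2-s}\longrightarrow-\int_0^1(1+\cos2\pi f)\log(1+\cos2\pi f)\,df=-\log(e/2).$$
For $c<c'<\gamma_0$ we can therefore make the measure at most $C2^{-c'r}$. Taking the largest $r$ with $\exp(C2^r)\le n$ proves the lemma. ∎

## Appendix B: Proofs of Lemmas 2–4

*Proof of Lemma 2.* Regard $g$ as an algebraic polynomial in $z=\mathrm e(t/L)$. Reflecting its zeros out of the open unit disc does not change $|g|$ on the circle, so we may assume that it has none there. For $|a|\ge1=|z|$ and $0<r<1$,
$$|rz-a|^2-r|z-a|^2=(1-r)(|a|^2-r)\ge0.$$
Applying this to each factor gives $|g(t)|\le e^{\pi y}|g(t+jy)|$ for $y>0$.

By subharmonicity, $|g(t+jy)|^s\le(P_y*|g|^s)(t)$, where $P_y$ is the Poisson kernel of the upper half-plane. Since $|(\log P_y)'|\le1/y$, it follows that
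$$(g^*)^s\le e^{\pi sy+w/y}\,P_y*|g|^s.$$
Integrate over a period and take $y=\sqrt{w/s}$. ∎

*Proof of Lemma 3.* Put $m=|U|$ and $\mathbf w_k=(\mathrm e(ku/L))_{u\in U}$. For a support $S$ with $|S|\le\sigma L$, the matrix
$$\mathbf W_S=\frac1L\sum_{k\notin S}\mathbf w_k\mathbf w_k^H$$
satisfies $0\preceq\mathbf W_S\preceq\mathbf I$ and has trace at least $(1-\sigma)m$.

Draw a list of $r=\lceil2/\eta^2\rceil m$ independent uniform frequencies $k_i$, and put
$$\mathbf W'=\frac1r\sum_{i:\,k_i\notin S}\mathbf w_{k_i}\mathbf w_{k_i}^H.$$
In the Frobenius norm, $\mathbb E\|\mathbf W'-\mathbf W_S\|_F^2\le m^2/r$. Thus $\|\mathbf W'-\mathbf W_S\|_F\le\eta\sqrt m$ with probability at least $1/2$. There are at most $2^L$ supports, so we can fix $L+1$ lists such that this holds for each $S$ with at least one list.

For that list, let $V$ be spanned by the eigenvectors of $\mathbf W'$ with eigenvalues below $\eta$, and let $d=\dim V$. Splitting the trace of $\mathbf W_S$ over $V^\perp$ and $V$ gives
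$$(1-\sigma)m\le(m-d)+\eta d+\eta\sqrt{md}.$$
Hence $d\le(\sigma+2\eta)m$. The space is determined by a list and a subset of its entries, which gives the stated count.

Let $g$ have frequencies in $S$ and satisfy the hypothesis of the lemma. Its restriction $\mathbf g$ to $U$ has $|\mathbf w_k^H\mathbf g|\le L\delta$ for $k\notin S$. Therefore $\mathbf g^H\mathbf W'\mathbf g\le L^2\delta^2$, and $\mathbf g$ is within $L\delta/\sqrt\eta$ of $V$.

Identify each vector of $V$ with the polynomial that takes those values on $U$ and vanishes at the other integers of the period. The supremum of a polynomial is at most the Euclidean norm of its $L$ integer samples. The approximation error is thus at most $\sqrt L\delta+L\delta/\sqrt\eta$. ∎

*Proof of Lemma 4.* Let $d$ be the rank. The upper triangular part of the matrix has determinant of modulus at least $\epsilon^{2n}$. All its singular values are at most $n$, and $n-d$ of them are at most $n\epsilon^K$. Hence
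$$\epsilon^{2n}\le n^n\epsilon^{K(n-d)}\le\epsilon^{K(n-d)-n},$$
so $K(n-d)\le3n$. ∎

## Appendix C: Proof of Lemma 5

For $r>n$, round each coordinate, whose modulus is at most $2r$, to a Gaussian integer.

For $r\le n$, fix $t_0\in J$. A sequence whose Fourier transform has $L^1$ norm at most $r$ can be written as $\mathbb E[r\zeta\,\mathrm e(\xi(t-t_0))]$, with random $|\zeta|\le1$ and $\xi\in[0,1]$. By Hoeffding's inequality and a union bound over $J$, some average of $\lceil Cr^2\log n\rceil$ such terms approximates it within $1/4$ on $J$.

Rounding $\zeta$ and $\xi$ to grids of mesh $n^{-5}$ adds an error of at most $1/4$ and leaves $O(n^{15})$ choices for each term. Division by $\phi_J$ at most doubles the error. ∎
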